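# Broadcast Information Embedding with Host Recovery at the Better Decoder: The Capacity Region Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

In information embedding (IE), an encoder modifies a host signal, within a distortion budget, so that it carries messages. A decoder may be asked for the messages alone or for the host as well. Kotagiri and Laneman studied IE over a two-receiver physically degraded broadcast channel. They found the capacity region when the worse decoder recovers the host, and gave inner and outer bounds when only the better decoder does.

This paper shows that no computable formula closes that gap. No algorithm, given a finite model with rational parameters, approximates its capacity region to within any fixed additive constant. The alphabet sizes are part of the input. The result holds for binary-vector hosts, Hamming distortion and channels that do not depend on the host, and it holds when only one message is embedded. In particular, the region has no single-letter characterization with computably bounded auxiliary alphabets.

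The main step is a converse, uniform in the block length, which shows that for certain weak Gaussian channels no encoder does appreciably better than the value of a quadratic optimization over orthogonal projections. We reduce the halting problem to that optimization using a theorem of Bowen, Chapman and Vidick on nonlocal games.

## I. Introduction

Information embedding (IE) places messages inside a host signal while changing that signal only slightly. It is the usual model for watermarking, and it is a form of coding for a channel whose state is known non-causally to the encoder [2], [3]. One marked signal often has two kinds of readers. An archive holds a good copy and must restore the original exactly, while someone holding a copy of that copy needs only to read the mark. This paper concerns the rates at which both can be served.

### A. Forms of Host Recovery

With one decoder, both forms of the problem are solved. If the decoder wants only the message (*irreversible* IE), the capacity is $\max[\mathbb I(U;Y)-\mathbb I(U;S)]$ [2], [3]. If it also wants the host (*reversible* IE), the capacity is [4], [1]
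$$\max\,[\mathbb I(X,S;Y)-\mathbb H(S)].\tag{1}$$
Both maxima are subject to $\mathbb E\,d(S,X)\le\Delta$.

Kotagiri and Laneman [1] mixed the two forms on a degraded broadcast channel (BC) $p(y|x,s)p(z|y)$. Decoder 1, the better one, recovers messages $(W_1,W_2)$ from $Y^n$. Decoder 2 recovers $W_2$ from $Z^n$. There are four cases:

- **Case $A'$:** neither decoder recovers the host.
- **Case $B'$:** only Decoder 1 recovers it.
- **Case $C'$:** both decoders recover it.
- **Case $D'$:** only Decoder 2 is required to recover it.

Cases $C'$ and $D'$ are solved in [1]. The bounds for Case $A'$ come from Steinberg [5], who also solved the problem in which Decoder 1 is simply given the host. For Case $B'$, the inner bound of [1] is
$$R_1\le \mathbb I(X,S;Y|U)-\mathbb H(S|U),\qquad R_2\le \mathbb I(U;Z)-\mathbb I(U;S).\tag{2}$$
The outer bound differs only in having a pair $(U,V)$ in place of $U$ in the second inequality.

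For general, non-degraded BCs, Marton's inner bound is shown to be suboptimal in [6]. Capacity is shown to be uncomputable for channels with memory in [7], for Gaussian networks with many nodes in [8], and for quantum channels in [9]. Related results for discrete relay and interference channels are surveyed in [8].

The closest works in method are [8] and [9], which start from $\mathrm{MIP}^*=\mathrm{RE}$ [10] and its refinement [11]. Wydaeghe [8] lets the block length play the role of the dimension of a family of projections, and uses a convex payoff to push covariances towards projections. Xiao [9] extracts rigid structure from near equality in an information bound over a continuum of observation strengths. Both ideas appear below. Those constructions rely on many independent senders and on noncommuting outputs, respectively. Here there is one encoder, and there are two classical receivers, one a degraded version of the other.

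### B. Summary of Results

Section II contains the results for Case $B'$.

- **Uncomputability.** Approximating a weighted sum capacity to within any fixed constant is as hard as the halting problem (Theorem 1). This holds under Hamming distortion with a host-independent channel.
- **No finite formula.** Every formula with computably bounded auxiliary alphabets, including both bounds of [1], is wrong by an arbitrarily large amount on some model (Corollary 1).
- **One message.** The capacity remains inapproximable when $W_1$ is absent (Corollary 2).

These are statements about all finite models at once. The alphabets in our construction grow with the Turing machine, and the channel to Decoder 1 is noisy. We make no claim about any fixed alphabet size.

Section III gives the three steps of the proof. Theorem 2 expresses capacity through a difference of mutual informations, maximized over inputs whose host part is i.i.d. Theorem 3, the main step, ties this quantity to an optimization over projections. Theorem 4 shows that the latter is uncomputable.

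### C. Notation

Logarithms are natural. The symbols $\mathbb H$, $\mathbb I$ and $\mathbb E$ denote entropy, mutual information and expectation. A *projection* is a real symmetric idempotent matrix. We write $\tau$ for the trace divided by the dimension. The *row norm* of a matrix is the largest sum of absolute values in a row.

A block of $n$ letters from $\mathbb R^m$ is a vector in $\mathbb R^N$, where $N=mn$. An $m\times m$ matrix $\Lambda$ acts on it as $\Lambda\otimes I_n$. For random vectors,
$$\langle u,v\rangle=\mathbb E[u^\top v]/N,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_\Lambda^2=\langle u,\Lambda u\rangle.$$
For random or deterministic matrices, $\|G\|^2=\mathbb E\tau(GG^\top)$ and $\|G\|_\Lambda^2=\mathbb E\tau(G\Lambda G^\top)$.

## II. Degraded BC IE

**Definition 1.** A *model* consists of finite alphabets, a host distribution $p(s)$, a memoryless channel $p(y|x,s)p(z|y)$, a distortion measure $d$ and a level $\Delta$, all rational. It is a *Hamming model* if $\mathcal S=\mathcal X=\{0,1\}^h$ for some $h$, the measure $d$ is Hamming distance, and $p(y|x,s)=p(y|x)$.

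**Definition 2.** The host $S^n$ is i.i.d. The messages $W_1,W_2$ are uniform, and are independent of each other and of $S^n$. An encoder is a function $X^n=f(W_1,W_2,S^n)$. A pair of nonnegative rates is *achievable* in a given case if some sequence of codes has vanishing error probability at both decoders and average distortion at most $\Delta+o(1)$. The capacity regions $\mathcal C_{A'}$ and $\mathcal C_{B'}$ are the closures of the sets of achievable pairs.

Let $C_{A'}(\lambda)$ and $C_{B'}(\lambda)$ be the maxima of $R_1+\lambda R_2$ over these regions. Clearly $\mathcal C_{B'}\subseteq\mathcal C_{A'}$.

### A. Host Recovery at the Better Decoder

We use the following coding theorem. Its proof in [1] does not use the cardinality bound stated there.

**Proposition 1** ([1, Theorem 3]). For every finite $U$ and every $p(u,x|s)$ with $\mathbb E\,d(S,X)\le\Delta$, the nonnegative pairs satisfying (2) lie in $\mathcal C_{B'}$.

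Our main result is the following.

**Theorem 1.** There is an algorithm that, given a Turing machine and an integer $g\ge1$, outputs a Hamming model with $\mathcal C_{B'}\neq\emptyset$ and rationals $\lambda\in(1,2]$ and $r$ such that:

a) if the machine halts, then $C_{B'}(\lambda)\ge r+g$;

b) if it does not halt, then $C_{B'}(\lambda)\le C_{A'}(\lambda)\le r$.

**Proof:** See Appendix D.

Call a function $F$ of a model and a rational $\lambda$ *upper semicomputable* if some algorithm, given these and a rational $r$, halts exactly when $F<r$.

**Corollary 1.** If $F$ is upper semicomputable, then $|F-C_{B'}(\lambda)|$ is unbounded over Hamming models with nonempty region and rational $\lambda\in(1,2]$. Moreover, no algorithm approximates $C_{B'}(\lambda)$, or $\mathcal C_{B'}$ in Hausdorff distance, to within a fixed constant on these models.

**Proof:** Suppose the error is at most $e$, and apply Theorem 1 with $g>2e$. The machine fails to halt exactly when $F<r+g/2$. The non-halting machines could then be enumerated, which is impossible. The rational output of an algorithm is upper semicomputable, and an approximation of the region gives an approximation of $C_{B'}(\lambda)$. ∎

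*Remarks*

- Consider a bounded region defined by finitely many non-strict computable inequalities in rates, entropies and distortion, with a union over distributions on alphabets of computable size. Its weighted sum is upper semicomputable, because $F<r$ says that a computable continuous function is negative throughout a compact set. Corollary 1 therefore covers both bounds of [1]. It also covers their $k$-letter versions for any $k$ computable from the model.
- Formulas with unbounded auxiliary alphabets, such as the one for the general BC in [12], are not excluded.
- Part b) of Theorem 1 does not use host recovery. The conclusions thus hold for every requirement between Cases $A'$ and $B'$, including lossy recovery at Decoder 1.

### B. A Single Message

Let $C_0=\max\{R_2:(0,R_2)\in\mathcal C_{B'}\}$. This is the largest rate of a watermark that both decoders can read and that Decoder 1 can remove.

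**Corollary 2.** No algorithm approximates $C_0$ to within a fixed constant on all Hamming models with nonempty region.

**Proof:** Take a model from Theorem 1. Its largest rate $R_1^*$ is given by (1), so it can be computed to any accuracy, and it is positive by Appendix A. Find an integer $i_0\ge0$ with $R_1^*-2\le i_0\log2<R_1^*$.

For $0\le i\le i_0$, append $i$ independent fair bits to each host letter, and let the channel ignore the corresponding input bits. The encoder knows the new bits and only Decoder 1 must recover them, so they act as a message $W_1$ of rate $i\log2$. The single-message capacity $C_0^{(i)}$ of the padded model is therefore the height of the original region at $R_1=i\log2$. Hence $\max_i[i\log2+\lambda C_0^{(i)}]$ is within $2$ of $C_{B'}(\lambda)$, and Corollary 1 applies. ∎

## III. Embedding by Projection

**Definition 3.** A *test system* consists of a memoryless channel from $T=(S,X)\in\{\pm1\}^m\times\mathcal X_0$ to $Y=(Z,V)$, a bounded reward $c(t)$, and a weight $\kappa\ge1$. An *input* is a random block $T^n=(S^n,X^n)$ with $S^n$ uniform. The law of $X^n$ given $S^n$ is arbitrary. The *score* of the input is
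$$\Psi(T^n)=\frac1n\Big[\kappa\,\mathbb I(T^n;V^n|Z^n)-\mathbb I(T^n;Z^n)+\sum_{j=1}^n\mathbb E\,c(T_j)\Big].\tag{3}$$
The *value* $\Phi$ is the supremum of $\Psi$ over all $n$ and all inputs. The system is *finite* if its alphabets are finite and its data are rational.

### A. From Test Systems to Capacity

**Theorem 2.** Take a finite test system in which $Z$ has alphabet $\mathcal Z_0$, and an integer $k\ge1$. From these one can compute a Hamming model with $\mathcal C_{B'}\ne\emptyset$ and, to any accuracy, a real number $a$ such that, for $\lambda=1+1/\kappa$,
$$a+\frac{k\Phi}{\kappa}-2|\mathcal Z_0|\log(k+1)-1\ \le\ C_{B'}(\lambda)\ \le\ C_{A'}(\lambda)\ \le\ a+\frac{k\Phi}\kappa+4.$$

**Proof:** See Appendix A.

*Remark.* If the law of $S^n$ were free, the usual converse for degraded BCs would reduce (3) to one letter. The difficulty comes from the fact that the host remains i.i.d. given $W_2$.

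### B. Weak Gaussian Channels

Let $\Gamma$ and $L$ be symmetric $m\times m$ matrices with
$$2I\preceq\Gamma\preceq3I,\qquad -10I\preceq L\preceq10I.\tag{4}$$
For a symmetric matrix $\Pi$ on $\mathbb R^{mn}$, put
$$\varphi(\Pi)=\tau(\Gamma\Pi\Gamma\Pi)+\tau(L\Pi).$$
Let $\omega\ge0$ be the supremum of $\varphi$ over all $n$ and all projections.

For small $\delta>0$, set
$$\varepsilon=\delta^4,\qquad\beta=\delta^{10},\qquad\kappa=\frac{\varepsilon}{2\beta},\qquad A=(1-\delta)\Gamma-I\succeq0,$$
and let $F(s,x)=(\delta^{-1}(s-x),\,A^{1/2}x)\in\mathbb R^{2m}$. The *Gaussian system* has $\mathcal X_0=[-2,2]^m$ and outputs
$$Z=\sqrt\varepsilon\,\Gamma^{1/2}X+N_1,\qquad V=\sqrt\beta\,F(S,X)+N_2,$$
where $N_1,N_2$ are independent standard Gaussian vectors. Its reward is
$$c(s,x)=-\frac\varepsilon4|F(s,x)|^2+\frac\varepsilon2\,x^\top\Gamma x+\frac{\varepsilon^2}4\,x^\top(\delta L-\Gamma)x.$$

**Theorem 3.** There is an absolute constant $K_0\ge2$ such that the following hold whenever (4) holds and $\delta\le1/K_0$.

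a) If $\Pi$ is a projection of row norm at most $2$, then the input $X^n=\Pi S^n$ has
$$\Psi\ge\frac{m\delta^9}4\,\big(\varphi(\Pi)-K_0\delta\big).$$

b) Every input of every length has
$$\Psi\le\frac{m\delta^9}4\,\big(\omega+K_0\delta^{1/64}\big).$$

**Proof:** See Appendix B.

*Remarks*

- The first component of $V$ imposes a heavy loss unless $Z^n$ is nearly useless for predicting $S^n-X^n$. For a linear encoder $X^n=GS^n$, this residual is uncorrelated with $X^n$ exactly when $G^\top=GG^\top$, that is, when $G$ is a projection. The work in part b) lies in extracting a projection from an arbitrary nonlinear encoder.
- In the resulting codes, $W_2$ selects the subspace onto which the host is projected. The auxiliary $U$ in (2) is independent of the host, so no binning is needed.

### C. Projections and Halting

**Theorem 4.** From a Turing machine one can compute $m$, matrices $\Gamma,L$ with algebraic entries satisfying (4), and rationals $\omega_0<\omega_1$ such that:

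a) if the machine halts, some projection $\Pi$ of row norm at most $2$ has $\varphi(\Pi)\ge\omega_1$;

b) if it does not halt, then $\omega\le\omega_0$.

**Proof:** See Appendix C.

*Remark.* Encoding a nonlocal game by orthogonality conditions among projections is standard [13]. The additional point here is that all the conditions fit into the single quadratic term $\tau(\Gamma\Pi\Gamma\Pi)$ and one linear term.

## Appendix

We first collect three standard tools.

**Lemma 1.** Let $S$ be uniform on $\{\pm1\}^N$, and let $W$ be any random variable.

a) $\|\mathbb E[S|W]\|^2\le2\,\mathbb I(S;W)/N$.

b) If $\alpha>0$ and the matrix $\Xi$ is a function of $W$ with $0\preceq\alpha\Xi\preceq I/4$, then
$$\langle S,\Xi S\rangle\le\mathbb E\tau(\Xi)+2\alpha\|\Xi\|^2+\frac{\mathbb I(S;W)}{\alpha N}.$$

**Proof:** Part a) follows from $\mathbb I(S;W)\ge\sum_i\mathbb I(S_i;W)$ and Pinsker's inequality.

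For b), fix $\Xi$ and write $e^{\alpha s^\top\Xi s}=\mathbb E\exp(\sqrt{2\alpha}\,g^\top\Xi^{1/2}s)$ with $g$ standard Gaussian. Since $\cosh x\le e^{x^2/2}$, the average over uniform $s$ is at most
$$\det(I-2\alpha\Xi)^{-1/2}\le\exp(\alpha\operatorname{tr}\Xi+2\alpha^2\operatorname{tr}\Xi^2).$$
Apply the Donsker–Varadhan inequality for each value of $W$ and average. ∎

**Lemma 2** ([14], [15]). Let $T=(S,X)$ be bounded and $\Gamma\succ0$. Let $Z_t=t\Gamma^{1/2}X+B_t$, where $B_t$ is a standard Brownian motion independent of $T$. Then $Z_t$ is a sufficient statistic for $T$ given the path up to time $t$. For a bounded function $Q\in\mathbb R^N$ of $T$, put $\hat Q_t=\mathbb E[Q|Z_t]$. Then:

a) $\mathbb I(T;Z_t)=\frac N2\int_0^t\big(\|X\|_\Gamma^2-\|\hat X_v\|_\Gamma^2\big)\,dv$;

b) the Jacobian of $\hat Q_t$ as a function of $Z_t$ is $\operatorname{Cov}(Q,X|Z_t)\,\Gamma^{1/2}$;

c) $\hat Q_t$ is a martingale, and $\|\hat Q_t\|^2=\|\hat Q_0\|^2+\int_0^t\|\operatorname{Cov}(Q,X|Z_v)\|_\Gamma^2\,dv$.

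Part a) is the I-MMSE formula. Part b) follows by differentiating Bayes' rule. Part c) is the filtering equation, which also underlies Eldan's stochastic localization [16].

**Lemma 3.** Suppose $Y^n,\tilde Y^n$ take values in a finite set $\mathcal Y^n$ and $\frac1n\sum_j\Pr[Y_j\ne\tilde Y_j]\le\zeta\le\frac12$. Replacing $Y^n$ by $\tilde Y^n$ changes any $\mathbb I(W;Y^n|W')$ by at most $n(h(\zeta)+\zeta\log|\mathcal Y|)$, where $h$ is binary entropy.

**Proof:** By Fano's inequality and concavity, this quantity bounds both $\mathbb H(Y^n|\tilde Y^n)$ and $\mathbb H(\tilde Y^n|Y^n)$. ∎

### A. Proof of Theorem 2

We first build a model with no distortion constraint, and then convert it to a Hamming model.

#### 1) Construction

Bold symbols denote blocks of $k$ letters of the test system. The host letter $\mathbf S$ is uniform on $\mathcal S=\{\pm1\}^{mk}$. Put $c(\mathbf t)=\sum_{i\le k}c(t_i)$ and
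$$Q(\mathbf z)=\frac{(k+1)^{-|\mathcal Z_0|}}{|\text{type class of }\mathbf z|},\qquad D(\mathbf t)=\sum_{\mathbf z}p(\mathbf z|\mathbf t)\log\frac{p(\mathbf z|\mathbf t)}{Q(\mathbf z)}.$$
The total mass of $Q$ is at most $1$. Compute a sufficiently large integer $a_0$ and positive integers $\nu(\mathbf t)$ such that
$$\big|\log\nu(\mathbf t)-a_0-\lambda D(\mathbf t)+c(\mathbf t)/\kappa\big|\le1.\tag{5}$$
Choose a prime $q\ge(2|\mathcal S|\nu_{\max})^{mk}$, identify $\mathcal S$ with a subset of $\mathbb F_q$, and put
$$a=\log q-a_0-\log|\mathcal S|.$$

One use of the model consists of $k$ uses of the test channel and one use of a side link. The link has input $X^*\in\mathbb F_q$ and output
$$(H,\ X^*+H\mathbf S+E).$$
Here $H$ is uniform on $\mathbb F_q$ and $E$ is uniform on $\{0,\dots,\nu(\mathbf T)-1\}$. Given the inputs, both are independent of each other and of all other channel noise.

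Decoder 1 observes $\mathbf Y$ and the link output, together denoted $\bar{\mathbf Y}$. Decoder 2 observes $\mathbf Z$. This is part of $\mathbf Y$, so the channel is physically degraded.

#### 2) Achievability

Fix an input $T^{n_0}$. Concatenate $k\ell$ independent copies of it, and reorder their letters by an independent uniform permutation $U$. Group the result into $n=\ell n_0$ bold letters. The host is uniform given $U$, so it is independent of $U$. Let the link inputs be independent and uniform.

Proposition 1, applied to blocks of $n$ uses, gives the rates
$$nR_1=k\ell\,\mathbb I(T^{n_0};Y^{n_0})+\sum_j\mathbb E\big[\log q-\log\nu(\mathbf T_j)-\log|\mathcal S|\big],$$
$$nR_2=\mathbb I(U;\mathbf Z^n)=\mathbb I(\mathbf T^n;\mathbf Z^n)-k\ell\,\mathbb I(T^{n_0};Z^{n_0}).$$
Here $R_2\ge0$, and $R_1\ge\log2$ by the choice of $q$.

Let $\bar p$ be the common marginal of the $kn$ letters of $\mathbf Z^n$. These letters are exchangeable, so they are uniform on their type class given their type. The type converges in probability to $\bar p$ as $\ell\to\infty$. Therefore $\mathbb H(\mathbf Z^n)\ge kn\,\mathbb H(\bar p)-o(n)$. By concavity of entropy,
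$$\mathbb E[-\log Q(\mathbf Z_j)]\le k\,\mathbb H(\bar p)+|\mathcal Z_0|\log(k+1).$$
Combining the two bounds and subtracting $\mathbb H(\mathbf Z^n|\mathbf T^n)$ gives
$$\mathbb I(\mathbf T^n;\mathbf Z^n)\ge\sum_j\mathbb E D(\mathbf T_j)-n|\mathcal Z_0|\log(k+1)-o(n).$$

The information terms in (3) equal $\kappa[\mathbb I(T^n;Y^n)-\lambda\mathbb I(T^n;Z^n)]$. Hence (5) and $\lambda\le2$ yield
$$R_1+\lambda R_2\ge a+\frac{k\Psi(T^{n_0})}\kappa-2|\mathcal Z_0|\log(k+1)-1-o(1).$$
Let $\ell\to\infty$ and take the supremum over inputs.

#### 3) Converse

Fix any encoder of length $n$, with no assumption on its error probability. We first show that Decoder 1, given the messages, nearly learns the host.

Given the messages, call a host sequence and a link noise sequence *consistent* if, together with the link inputs that the encoder assigns to that host, they reproduce the link outputs. The true pair is consistent. Consider a pair whose host differs from the true one in $i$ positions. At each such position exactly one value of $H_j$ works, so the pair is consistent with probability at most $q^{-i}$.

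There are at most $(|\mathcal S|\nu_{\max})^n$ pairs. By the choice of $q$, with probability at least $1-2^{-n}$ every consistent pair has $i<n/(mk)$. Fano's inequality, applied letter by letter, gives for large $n$
$$\mathbb H(\mathbf S^n|\bar{\mathbf Y}^n,W_1,W_2)\le2n\log2+o(n)\le2n.\tag{6}$$
Consequently
$$\begin{aligned}
&\mathbb I(W_1;\bar{\mathbf Y}^n|W_2)+\lambda\mathbb I(W_2;\mathbf Z^n)\\
&\overset{(a)}\le\mathbb I(W_1,\mathbf S^n;\bar{\mathbf Y}^n|W_2)-n\log|\mathcal S|+\lambda\mathbb I(W_2;\mathbf Z^n)+2n\\
&\overset{(b)}\le\mathbb I(\mathbf T^n;\mathbf Y^n|W_2)-\lambda\mathbb I(\mathbf T^n;\mathbf Z^n|W_2)+\sum_j\mathbb E\Big[\log\frac q{|\mathcal S|\,\nu(\mathbf T_j)}+\lambda D(\mathbf T_j)\Big]+2n\\
&\overset{(c)}\le n\,(a+k\Phi/\kappa+3),
\end{aligned}\tag{7}$$
where:

(a) follows from the chain rule and (6);

(b) holds because use $j$ of the link contributes at most $\log q-\mathbb E\log\nu(\mathbf T_j)$, because $\mathbb I(W_2;\mathbf Z^n)=\mathbb I(\mathbf T^n;\mathbf Z^n)-\mathbb I(\mathbf T^n;\mathbf Z^n|W_2)$, and because $\mathbb I(\mathbf T^n;\mathbf Z^n)\le\sum_j\mathbb ED(\mathbf T_j)$;

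(c) follows from (5), since for each value of $W_2$ the block $\mathbf T^n$ is an input of length $kn$.

#### 4) Hamming distortion

Fix a map from $\{0,1\}^{h_0}$ onto the input alphabet above. The new host letter consists of $b$ copies of $\mathbf S$, written in bits, followed by $h_0$ zeros. Here $b$ is odd, and we set $\Delta=h_0$.

The new channel reads a host from its input by bitwise majority over the $b$ copies. It reads an input from the last $h_0$ bits, and then acts as before. It does not depend on the true host. Every code for the first model can be used here by writing only on the last $h_0$ bits, so the lower bound is unchanged.

Conversely, take a code for the Hamming model. Its last $h_0$ bits define an encoder for the first model. Changing the majority costs at least $b/2$ bits. For large $n$, the outputs of the two models can therefore be coupled to differ in an expected fraction at most $3h_0/b$ of the positions. Choose $b$ so that the bound of Lemma 3 is at most $n/3$. The left side of (7) then changes by at most $n$, and Fano's inequality gives $R_1+\lambda R_2\le a+k\Phi/\kappa+4$ in Case $A'$. ∎

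### B. Proof of Theorem 3

Throughout this proof, $K$ and the constants in $O(\cdot)$ are absolute, and $\delta$ is below a small absolute constant. We drop the superscript $n$, and identify the output $Z$ with $Z_\varepsilon/\sqrt\varepsilon$ from Lemma 2. Put
$$M_t=\mathbb E[X|Z_t],\qquad\sigma=\|X\|_\Gamma^2\le12.$$

Apply the I-MMSE formula to $V$ conditionally on $Z$. The estimation error decreases with the signal-to-noise ratio, so
$$\|F\|^2-\|\mathbb E[F|Z,V]\|^2\ \le\ \frac{2\,\mathbb I(T;V|Z)}{\beta N}\ \le\ \|F\|^2-\|\mathbb E[F|Z]\|^2.$$
Let $J=4\Psi/(m\varepsilon^2)$. Lemma 2a and the definition of $c$ give
$$\mathcal J(\mathbb E[F|Z,V])\le J\le\mathcal J(\mathbb E[F|Z]),\tag{8}$$
where
$$\mathcal J(\hat F)=\frac2{\varepsilon^2}\int_0^\varepsilon\|M_t\|_\Gamma^2\,dt-\frac{\|\hat F\|^2}\varepsilon-\sigma+\delta\langle X,LX\rangle.$$

#### 1) Achievability

Let $X=\Pi S$. This lies in $[-2,2]^N$, and we have $\sigma=\tau(\Pi\Gamma\Pi)$ and $\langle X,LX\rangle=\tau(L\Pi)$. Consider the linear statistic $\tilde M_t=\Pi\Gamma^{1/2}Z_t$. For $t\le\varepsilon$ and $\Lambda\in\{I,\Gamma,A\}$,
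$$\langle S,\tilde M_t\rangle=t\sigma,\qquad\|\tilde M_t\|_\Lambda^2=t\,\tau(\Lambda\Pi\Gamma\Pi)+O(\varepsilon^2).$$

Let $\hat S=\mathbb E[S|Z,V]$. Lemma 1a gives
$$\|\hat S\|^2\le\varepsilon\sigma+\beta\|F\|^2=\varepsilon\sigma+O(\varepsilon^2).$$
Therefore
$$\|\hat S-\tilde M_\varepsilon\|^2=\|\hat S\|^2-2\varepsilon\sigma+\|\tilde M_\varepsilon\|^2=O(\varepsilon^2).$$
In the same way, $\|\mathbb E[S|Z_t]-\tilde M_t\|^2=O(\varepsilon^2)$. Multiplying by $\Pi$ or $I-\Pi$ shows that each of
$$M_t-\tilde M_t,\qquad \Pi\hat S-\tilde M_\varepsilon,\qquad (I-\Pi)\hat S$$
has norm $O(\varepsilon)$.

The integral term in $\mathcal J$ is thus $\tau(\Gamma\Pi\Gamma\Pi)+O(\delta^2)$. Also,
$$\|\mathbb E[F|Z,V]\|^2=\delta^{-2}\|(I-\Pi)\hat S\|^2+\|\Pi\hat S\|_A^2=\varepsilon\big[\tau(A\Pi\Gamma\Pi)+O(\delta^2)\big].$$
Since $\Gamma-A=I+\delta\Gamma$, (8) gives $J\ge\delta\varphi(\Pi)-K\delta^2$. This proves a).

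#### 2) Converse

Fix any input. Since $\omega\ge0$, we may assume $J\ge0$. Define
$$D_t=\mathbb E[S-X|Z_t],\qquad\rho=\frac{\|D_\varepsilon\|}{\sqrt\varepsilon},\qquad\chi=\delta^2+\rho+\rho^2,$$
$$f(t)=t\sigma-\|M_t\|^2,\qquad\Upsilon=\frac{\|M_\varepsilon\|_\Gamma^2}\varepsilon+\langle X,LX\rangle.$$
The upper bound in (8) reads
$$J\le\Big[\frac2{\varepsilon^2}\int_0^\varepsilon\|M_t\|_\Gamma^2\,dt-\frac{\|M_\varepsilon\|_\Gamma^2}\varepsilon\Big]-\frac{f(\varepsilon)}\varepsilon-\frac{\rho^2}{\delta^2}+\delta\Upsilon.\tag{9}$$
For $t\le\varepsilon$, Lemmas 1a and 2a give $\|M_t+D_t\|^2\le t\sigma$. Lemma 2c gives $\|D_t\|\le\sqrt\varepsilon\rho$. Hence
$$f(t)\ge-7\varepsilon\chi,\qquad\|M_t\|^2\le K\varepsilon(1+\rho^2).\tag{10}$$

**Step 1: Independent observations give nearly orthogonal estimates.** Let $Z'$ be a second observation process of the same $T$, driven by an independent Brownian motion $B'$. Let $M'$ be its estimate of $X$. The sum $Z_t+Z'_{t'}$ is sufficient for the pair $(Z_t,Z'_{t'})$, and it has the same joint law with $T$ as $Z_{t+t'}$. So for $t+t'\le\varepsilon$,
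$$\begin{aligned}\mathbb I(Z_t;Z'_{t'})&=\mathbb I(T;Z'_{t'})-\mathbb I(T;Z'_{t'}|Z_t)\\&=\frac N2\int_0^{t'}\big(\|M_{t+v}\|_\Gamma^2-\|M_v\|_\Gamma^2\big)\,dv\le KN\varepsilon^2(1+\rho^2).\end{aligned}$$

Draw $\tilde S$ from the posterior law of $S$ given $Z_t$, using fresh randomness. Then $\tilde S$ is uniform, and $\mathbb E[\tilde S|Z'_{t'}]=\mathbb E[M_t+D_t|Z'_{t'}]$. Lemma 1a and data processing give
$$\|\mathbb E[M_t|Z'_{t'}]\|\le K\varepsilon(1+\rho)+\sqrt\varepsilon\rho.$$
By Cauchy–Schwarz, (10) and $\sqrt\varepsilon=\delta^2$,
$$|\langle M_t,\Lambda M'_{t'}\rangle|\le K\varepsilon\chi,\qquad\Lambda\in\{I,\Gamma\}.\tag{11}$$

**Step 2: The energy of the estimate grows linearly.** Put
$$e_t=\mathbb E[X|Z_t,Z'_{\varepsilon-t}]-M_t-M'_{\varepsilon-t}.$$
Expanding the square, with the tower property and (11), gives
$$\|e_t\|_\Lambda^2=\|M_\varepsilon\|_\Lambda^2-\|M_t\|_\Lambda^2-\|M_{\varepsilon-t}\|_\Lambda^2+O(\varepsilon\chi).\tag{12}$$
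For $\Lambda=I$, the right side is $f(t)+f(\varepsilon-t)-f(\varepsilon)+O(\varepsilon\chi)$.

Integrate $\|e_t\|_\Gamma^2\ge\|e_t\|^2$ over $[0,\varepsilon]$. This shows that the bracket in (9) is at most
$$\frac{f(\varepsilon)}\varepsilon-\frac2{\varepsilon^2}\int_0^\varepsilon f(t)\,dt+K\chi.$$
By (10), we may replace $f$ by $|f|$ in the integral after increasing $K$. Also $K\chi\le O(\delta^2)+\rho^2/(2\delta^2)$. Therefore
$$J\le\delta\Upsilon+K\delta^2-\frac2{\varepsilon^2}\int_0^\varepsilon|f(t)|\,dt-\frac{\rho^2}{2\delta^2}.\tag{13}$$
Since $J\ge0$ and $\Upsilon\le K(1+\rho^2)$, we get $\rho^2\le K\delta^3$ and $\int_0^\varepsilon|f|\le K\delta\varepsilon^2$.

The norm $\|M_t\|$ is nondecreasing, so $f(t)\le f(v)+12(t-v)$ for $v\le t$. Average this over $v\in[t-\sqrt\delta\varepsilon,t]$, or use $f(t)\le12t$ when $t<\sqrt\delta\varepsilon$. With $\theta=\delta^{1/16}$, this and (10) give
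$$\chi\le K\theta^8,\qquad|f(t)|\le K\theta^8\varepsilon\quad\text{for all }t\le\varepsilon.\tag{14}$$
By (13), it remains to prove that $\Upsilon\le\omega+K\theta^{1/4}$.

**Step 3: The estimate is nearly linear in the noise.** Let $u=\varepsilon/2$. Given $T$, expand $M_u$ in Hermite polynomials of $B_u$. Let $w_i$ be the squared norm of the part of degree $i$, averaged over $T$. Then
$$\sum_iw_i=u\sigma-f(u),\qquad w_0=\langle M_u,M'_u\rangle\le K\theta^8\varepsilon.$$
We have $M_{u/2}=\mathbb E[M_u|Z_{u/2}]$, and $Z_{u/2}$ is a function of $(T,B_{u/2})$. Thus
$$\frac{u\sigma}2-f(u/2)\le\big\|\mathbb E[M_u|T,B_{u/2}]\big\|^2=\sum_i2^{-i}w_i.$$
Comparing the last two displays gives $\sum_{i\ge2}w_i\le K\theta^8\varepsilon$.

Put $\Sigma_t=\operatorname{Cov}(X|Z_t)$ and $G=\mathbb E[\Sigma_u|T]$. By Lemma 2b and Gaussian integration by parts, the part of degree one is $G\Gamma^{1/2}B_u$. Hence
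$$\|M_u-G\Gamma^{1/2}B_u\|^2\le K\theta^8\varepsilon,\qquad\|G\|_\Gamma^2=\sigma+O(\theta^8).\tag{15}$$
The first bound also holds for $M'_u$ and $B'_u$, with the same $G$.

By (12) and (14), $\|e_u\|^2\le K\theta^8\varepsilon$. So $\mathbb E[X|Z_u,Z'_u]$, which has the law of $M_\varepsilon$, is within $K\theta^4\sqrt\varepsilon$ of $G\Gamma^{1/2}(B_u+B'_u)$. In addition, $\mathbb EG=\mathbb E[XX^\top]-\mathbb E[M_uM_u^\top]$. These two facts give
$$\Upsilon=\mathbb E\varphi(G)+O(\theta^4),\qquad\mathbb E\tau(\Gamma G)=\sigma+O(\varepsilon).\tag{16}$$

**Step 4: A much weaker observation nearly determines $G$.** For $t\le u$, integration by parts given $T$, followed by (14) and (15), yields
$$\begin{aligned}t\,\mathbb E\tau(\Sigma_t\Gamma G)&=\langle M_t,G\Gamma^{1/2}B_t\rangle=\langle M_t,G\Gamma^{1/2}B_u\rangle\\&=\langle M_t,M_u\rangle+O(\theta^4\varepsilon)=t\sigma+O(\theta^4\varepsilon).\end{aligned}$$
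So $\mathbb E\tau(\Sigma_t\Gamma G)=\sigma+O(\theta^2)$ for $\theta^2u\le t\le u$.

Let $\Theta_t=\operatorname{Cov}(S-X,X|Z_t)$. Lemma 2c gives
$$\int_0^u\|\Sigma_t\|_\Gamma^2\,dt\le u\sigma+K\theta^8\varepsilon,\qquad\int_0^u\|\Theta_t\|_\Gamma^2\,dt\le\varepsilon\rho^2.$$
Expanding the square and using (15), we obtain
$$\int_{\theta^2u}^u\big(\|\Sigma_t-G\|_\Gamma^2+\|\Theta_t\|_\Gamma^2\big)\,dt\le K\theta^2\varepsilon.$$
We may assume $\theta\le1/4$. There are then deterministic times $t_0\in[\theta^2u,\theta u]$ and $t_1\in[u/2,u]$ with
$$\|\Sigma_{t_0}-G\|^2\le K\theta,\qquad\|\Sigma_{t_1}-G\|^2+\|\Theta_{t_1}\|^2\le K\theta^2.$$

Put $\bar G=\mathbb E[\Sigma_{t_1}|Z_{t_0}]$. Jensen's inequality gives $\|\bar G-\Sigma_{t_0}\|\le\|\Sigma_{t_1}-\Sigma_{t_0}\|$, so
$$\|\bar G-G\|\le K\sqrt\theta.\tag{17}$$
Given $Z_{t_0}$, the matrix $\bar G$ is the error covariance of the best estimate of $X$ from $(Z_{t_0},Z_{t_1})$. The estimate $\Gamma^{-1/2}(Z_{t_1}-Z_{t_0})/(t_1-t_0)$ has error covariance $\Gamma^{-1}/(t_1-t_0)$, and $t_1-t_0\ge\varepsilon/8$. Therefore, almost surely,
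$$0\preceq\bar G\preceq(4/\varepsilon)I.\tag{18}$$

**Step 5: $G$ is nearly a projection.** Let $\Xi$ be the positive part of $\bar G-I$. It is a function of $Z_{t_0}$. Sufficiency of $Z_{t_1}$ gives
$$\mathbb E[SS^\top|Z_{t_0},Z_{t_1}]\succeq\operatorname{Cov}(S|Z_{t_1})\succeq\Sigma_{t_1}+\Theta_{t_1}+\Theta_{t_1}^\top.$$
Since $\Xi\bar G=\Xi+\Xi^2$, it follows that
$$\langle S,\Xi S\rangle\ge\mathbb E\tau(\Xi)+\|\Xi\|^2-K\theta\|\Xi\|.$$
By (18), Lemma 1b applies with $\alpha=\varepsilon/16$. Also $\mathbb I(S;Z_{t_0})\le Nt_0\sigma/2\le3N\theta\varepsilon$. Hence
$$\langle S,\Xi S\rangle\le\mathbb E\tau(\Xi)+\frac\varepsilon8\|\Xi\|^2+48\theta.$$
The last two displays imply $\|\Xi\|^2\le K\theta$.

The matrix $P=\bar G-\Xi$ satisfies $0\preceq P\preceq I$, and $\|P-G\|\le K\sqrt\theta$ by (17). Using (15) and (16),
$$2\,\mathbb E\tau(P-P^2)\le\mathbb E\tau\big(\Gamma(P-P^2)\big)=\mathbb E\tau(\Gamma G)-\|G\|_\Gamma^2+O(\sqrt\theta)=O(\sqrt\theta).$$
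Round each eigenvalue of $P$ to the nearer of $0$ and $1$, obtaining a random projection $\Pi$. Since $\min(x,1-x)^2\le x(1-x)$ on $[0,1]$, we have $\|\Pi-G\|\le K\theta^{1/4}$. By (16),
$$\Upsilon\le\mathbb E\varphi(\Pi)+K\theta^{1/4}\le\omega+K\delta^{1/64}.$$
Together with (13), this proves b). ∎

### C. Proof of Theorem 4

A *game* has a finite question set $\mathcal Q$, answers $1,\dots,\ell$, a rational distribution $\mu$ on $\mathcal Q^2$, and a set of losing answer pairs for each pair of questions. A *strategy* is a family of projections $P_{q,a}$ of a common finite size with $\sum_aP_{q,a}=I$ for each $q$. Its loss is
$$\operatorname{loss}(P)=\sum_{q,q'}\mu(q,q')\sum_{(a,a')\text{ losing}}\tau(P_{q,a}P_{q',a'}).$$

**Proposition 2** (Bowen, Chapman and Vidick [11, Theorem 1.1]). From a Turing machine one can compute a game with the following properties. If the machine halts, some strategy has loss $0$, and all its projections have row norm at most $1$. If the machine does not halt, every strategy has loss at least $1/2$.

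The row norm statement comes from the form of the perfect strategies in [11, Eq. (3)]. Their projections are products of commuting factors $(I\pm O)/2$, where each $O$ is a signed permutation matrix with $O^2=I$. Answer sets of unequal size can be padded with answers that always lose.

#### 1) Removing the constraints

Index the pairs $v=(q,a)$ by $1,\dots,m$. For arbitrary projections $P_v$ of a common size, put
$$\mathcal E(P)=\operatorname{loss}(P)+\sum_q\Big\|I-\sum_aP_{q,a}\Big\|^2.$$
Expanding gives
$$\mathcal E(P)=|\mathcal Q|+\sum_vh_v\tau(P_v)+\sum_{v<w}b_{vw}\tau(P_vP_w),$$
with rational $h_v$ and $b_{vw}=b_{wv}\ge0$. Let $\gamma=(16\ell^5)^{-4}$.

**Lemma 4.** If the machine does not halt, then $\mathcal E(P)>\gamma$ for all $P$.

**Proof:** Suppose $\mathcal E(P)\le\gamma$, and put $\xi=\sqrt\gamma$. Fix $q$ and drop it from the notation. With $R=\sum_aP_a$,
$$\sum_{a\ne a'}\|P_{a'}P_a\|^2=\tau(R(R-I))\le2\xi.$$
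Each term occurs twice, so each is at most $\xi$. The symmetric matrix $O=\sum_aaP_a$ therefore satisfies $\|(O-aI)P_a\|\le\ell^2\sqrt\xi$.

Assign each eigenvalue of $O$ to a nearest element of $\{1,\dots,\ell\}$. Let $Q_a$ be the resulting spectral projections, which sum to $I$. Then $\|(I-Q_a)P_a\|\le2\ell^2\sqrt\xi$. The identity
$$Q_a-P_a=Q_a(I-R)+\sum_{a'\ne a}Q_a(I-Q_{a'})P_{a'}-(I-Q_a)P_a$$
gives $\|Q_a-P_a\|\le3\ell^3\sqrt\xi$. Doing this for every $q$ produces a strategy of loss at most $\gamma+6\ell^5\gamma^{1/4}<1/2$. This contradicts Proposition 2. ∎

#### 2) One projection

Let $\Gamma$ be diagonal with entries $\Gamma_v=2+v/m$. For $v\ne w$, put
$$g_{vw}=(\Gamma_v-\Gamma_w)^2,\qquad E_{vw}=\sqrt{\frac{b_{vw}}{2g_{vw}}}.$$
Put $E_{vv}=0$ and $y_v=h_v+\frac12\sum_{w\ne v}b_{vw}$. For a small rational $\eta>0$, define
$$L_{vw}=\eta\,g_{vw}E_{vw}\quad(v\ne w),\qquad L_{vv}=-\Gamma_v^2-\eta^2y_v.$$
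In the rest of this proof, the constants in $O(\cdot)$ are computable from the game and do not depend on $n$ or $\eta$.

Write a projection $\Pi$ in $n\times n$ blocks $\Pi_{vw}$. Since $\tau(\Gamma^2\Pi)=\tau(\Gamma^2\Pi^2)$,
$$m\varphi(\Pi)=\sum_{v<w}g_{vw}\big[2\eta E_{vw}\tau(\Pi_{vw})-\|\Pi_{vw}\|^2\big]-\eta^2\sum_vy_v\tau(\Pi_{vv}).\tag{19}$$

For projections $P_v$, put $D_{vw}=P_v(I-P_w)+(I-P_v)P_w$. The two summands are orthogonal in the trace inner product, so $\|D_{vw}\|^2=\tau(D_{vw})$. The choice of $E$ and $y$ gives
$$\sum_{v<w}g_{vw}E_{vw}^2\|D_{vw}\|^2-\sum_vy_v\tau(P_v)=|\mathcal Q|-\mathcal E(P).\tag{20}$$

**The machine halts.** Take the strategy of Proposition 2, which has $\mathcal E(P)=0$. Let $P$ also denote the block diagonal matrix with blocks $P_v$. The matrix $\Omega=EP-PE$ is antisymmetric, so $\Pi=e^{\eta\Omega}Pe^{-\eta\Omega}$ is a projection. Its row norm is at most $e^{O(\eta)}$.

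Since $\Omega P-P\Omega=EP+PE-2PEP$, we have, in operator norm,
$$\Pi_{vv}=P_v+O(\eta^2),\qquad\Pi_{vw}=\eta E_{vw}D_{vw}+O(\eta^2)\quad(v\ne w).$$
By (19) and (20),
$$m\varphi(\Pi)=\eta^2|\mathcal Q|+O(\eta^3).\tag{21}$$

**The machine does not halt.** Let $\Pi$ be any projection with $\varphi(\Pi)\ge0$. Since $g_{vw}\ge m^{-2}$, (19) forces $\|\Pi_{vw}\|=O(\eta)$ for $v\ne w$. Hence
$$\tau(\Pi_{vv}-\Pi_{vv}^2)=\sum_{w\ne v}\|\Pi_{vw}\|^2=O(\eta^2).$$
Round the eigenvalues of each $\Pi_{vv}$ to obtain a projection $P_v$, and let $P$ be the resulting block diagonal matrix. Then $\Xi=\Pi-P$ has $\|\Xi\|=O(\eta)$.

The equation $\Pi^2=\Pi$ gives
$$P\Xi P=-P\Xi^2P,\qquad(I-P)\Xi(I-P)=(I-P)\Xi^2(I-P).$$
So $\Xi$ differs from $P\Xi(I-P)+(I-P)\Xi P$ by a matrix of normalized trace norm at most $\tau(\Xi^2)=O(\eta^2)$. Taking the trace of block $(v,w)$, for $v\ne w$, gives
$$\tau(\Pi_{vw})=\tau(\Pi_{vw}D_{vw}^\top)+O(\eta^2).$$
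Completing the square, the bracket in (19) is at most $\eta^2E_{vw}^2\|D_{vw}\|^2+O(\eta^3)$. Also $\tau(\Pi_{vv})=\tau(P_v)+O(\eta)$. By (20) and Lemma 4,
$$m\varphi(\Pi)\le\eta^2(|\mathcal Q|-\gamma)+O(\eta^3).\tag{22}$$
This bound is trivial when $\varphi(\Pi)<0$.

Finally, choose $\eta$ so small that (4) holds, the row norm above is at most $2$, and the errors in (21) and (22) are at most $\eta^2\gamma/4$. The theorem holds with
$$\omega_0=\frac{\eta^2}m\Big(|\mathcal Q|-\frac{3\gamma}4\Big),\qquad\omega_1=\frac{\eta^2}m\Big(|\mathcal Q|-\frac\gamma4\Big).\qquad∎$$

### D. Proof of Theorem 1

It remains to make the Gaussian system finite.

**Lemma 5.** Given a Gaussian system with algebraic $\Gamma,L$ and rational $\delta$, and given a rational $\xi>0$, one can compute a finite test system with the same $\kappa$ whose value differs by at most $\xi$.

**Proof:** Let $P_t$ be the law of $Y$ for the input letter $t$, and let $P_*$ be the standard Gaussian law. Let $q_i$ quantize each coordinate, with thresholds at the multiples of $2^{-i}$ in $[-i,i]$. Use $P_*$ conditioned on each cell as a reference law. For every input, this gives
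$$0\le\mathbb I(T^n;Y^n)-\mathbb I(T^n;q_i(Y)^n)\le n\max_t\big[D(P_t\|P_*)-D(q_iP_t\|q_iP_*)\big],$$
where $D(\cdot\|\cdot)$ is relative entropy. The same bound holds for $Z$.

The bracket is continuous on a compact set and decreases pointwise to zero as $i$ grows. By Dini's theorem its maximum tends to zero. The maximum is computable, so a search finds an $i$ for which quantization changes every score by at most $\xi/2$.

Now round the inputs to a fine grid, and round the transition probabilities and rewards to rationals. This changes each row of the quantized channel by an arbitrarily small amount in total variation. Couple the outputs letter by letter. By Lemma 3 and the continuity of $c$, a computable choice of precision changes every score by at most $\xi/2$, uniformly in $n$. Rounding leaves $S^n$ unchanged, and every grid input is also an input of the Gaussian system. The two values therefore differ by at most $\xi$. ∎

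Given a Turing machine, compute $\Gamma,L,\omega_0,\omega_1$ by Theorem 4. Fix an integer value of the absolute constant $K_0$ once and for all. Choose a rational $\delta\le1/K_0$ with
$$K_0\delta^{1/64}\le(\omega_1-\omega_0)/4.$$
Theorem 3 and Lemma 5 then give a finite test system and rationals $\Phi_0<\Phi_1$. Its value is at least $\Phi_1$ if the machine halts, and at most $\Phi_0$ otherwise.

Choose $k$ so that
$$\frac{k(\Phi_1-\Phi_0)}\kappa\ge g+2|\mathcal Z_0|\log(k+1)+6.$$
Apply Theorem 2, and compute a rational $r$ between $a+k\Phi_0/\kappa+4$ and $a+k\Phi_0/\kappa+5$. If the machine halts, then $C_{B'}(\lambda)\ge r+g$. If it does not, then $C_{A'}(\lambda)\le r$. ∎
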